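# A Short Proof of the Relations Between Constraint Qualifications for Non-differentiable Vanishing Constraints, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Kazemi and Kanzi (2018) asserts sixteen implications between constraint qualifications for locally Lipschitz vanishing constraints. We give a short, self-contained proof of fifteen of them under their original hypotheses. The hardest follows from one proximal step, without an implicit function theorem or an error bound, and its differentiability hypothesis is not needed. The remaining implication is false as stated. We give a counterexample, and we prove the implication when the constraints treated as equalities are continuously differentiable.

**Keywords** Constraint qualification · Vanishing constraints · Clarke sub-differential · Proximal point

**Mathematics Subject Classification** 90C46 · 90C33 · 49J52

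## 1 Introduction

Mathematical programs with vanishing constraints (MPVCs) were introduced by Achtziger and Kanzow [1]. Their constraint qualifications (CQs) were studied for smooth data in [1,2]. Kazemi and Kanzi [3] extended these CQs to locally Lipschitz data and compared them in a diagram of sixteen implications [3, Theorem 3.1]. That theorem is the subject of this paper.

Its difficult part is to pass from a Mangasarian–Fromovitz condition to feasible arcs with prescribed tangents. In [3], the equalities are first restored by Halkin's implicit function theorem [4]. The effect of this correction on the inequalities is then estimated along strict directions, and the other directions are reached by a closure argument.

Two other methods are known for results of this kind. The penalty method of McShane [5] and Hestenes [6], developed in [7,8], writes optimality conditions for penalized problems and passes to the limit in normalized multipliers. The method of Ioffe [9] first proves an error bound. The closest elementary version of the latter that we know is due to Abbasov [10]. For smooth constraints, he expresses the slope of the residual through its sub-differential at nearby points, bounds this slope uniformly over all sign patterns, and minimizes the residual plus a multiple of the distance [10, Lemma 3.1, Theorems 3.4 and 4.6].

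We also minimize a penalized residual, and that idea belongs to these works. Our simplification is to choose the penalty so that its minimizer is itself the required arc, and to prove feasibility by testing it in one fixed direction. No sub-differential is computed away from the reference point. No limit of multipliers, uniform slope bound, fixed point theorem, or approximation by strict directions is needed. Besides the basic properties of Clarke's derivative, the argument uses only the Weierstrass theorem and the least-norm point of a closed convex set.

The theorem cannot be proved exactly as printed, because its implication from MPVC-LICQ to MPVC-MFCQ is false (Example 3.1). We prove that implication when the constraints treated as equalities are continuously differentiable, and we characterize when it holds in general. The other fifteen implications are proved at full strength.

Section 2 fixes the notation, and Sect. 3 contains the proof. Section 4 records the resulting stationarity conditions, whose statements in [3] also need a correction.

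## 2 Notations and Preliminaries

For $M\subseteq\mathbb R^n$, let $M^-$, $M^s$ and $M^\perp$ be the sets of vectors $d$ such that $\langle \xi,d\rangle$ is, respectively, $\le0$, $<0$ and $=0$ for all $\xi\in M$. All three equal $\mathbb R^n$ when $M=\emptyset$. We write $\operatorname{cl}M$, $\operatorname{conv}M$ and $\operatorname{cone}M$ for the closure, the convex hull, and the generated convex cone containing $0$.

For a locally Lipschitz function $g$, Clarke's derivative and sub-differential are
$$
g^\circ(x;v):=\limsup_{y\to x,\ \tau\downarrow0}\frac{g(y+\tau v)-g(y)}{\tau},\qquad
\partial_cg(x):=\{\xi:\langle\xi,v\rangle\le g^\circ(x;v)\ \ \forall v\}.
$$
The set $\partial_cg(x)$ is non-empty, convex and compact. It equals $\{\nabla g(x)\}$ if $g$ is continuously differentiable at $x$, and
$$
g^\circ(x;v)=\max_{\xi\in\partial_cg(x)}\langle\xi,v\rangle,\qquad \partial_c(-g)(x)=-\partial_cg(x); \tag{1}
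$$
see [11, Chap. 2].

For a compact set $B$ and a linear subspace $V$, we have
$$
V\cap\operatorname{conv}B=\emptyset\iff V^\perp\cap B^s\ne\emptyset. \tag{2}
$$
Only "$\Rightarrow$" with $B\neq\emptyset$ needs an argument. The least-norm point $p$ of the closed convex set $\operatorname{conv}B+V$ satisfies $\langle p,b+z\rangle\ge\|p\|^2>0$ for all $b\in B$ and $z\in V$. Hence $-p\in V^\perp\cap B^s$.

For $x\in M$, the cones of feasible directions and of attainable directions, and the contingent cone, are
$$
\begin{aligned}
\Upsilon(M,x)&:=\{d: x+td\in M\text{ for all small }t>0\},\\
\Omega(M,x)&:=\{d:\textstyle\lim_{t\downarrow0}\operatorname{dist}(x+td,M)/t=0\},\\
\Gamma(M,x)&:=\{d:\textstyle\liminf_{t\downarrow0}\operatorname{dist}(x+td,M)/t=0\}.
\end{aligned}
$$
The last two formulas restate the sequential definitions used in [3]. The quotient in them is $1$-Lipschitz in $d$, so $\Omega(M,x)$ is closed. Therefore
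$$
\operatorname{cl}\Upsilon(M,x)\subseteq\Omega(M,x)\subseteq\Gamma(M,x)\subseteq\operatorname{cl}\operatorname{conv}\Gamma(M,x). \tag{3}
$$

## 3 Constraint Qualifications

Let $G_i,H_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, be locally Lipschitz. Fix a point $\hat x$ of
$$
S:=\{x: H_i(x)\ge0,\ H_i(x)G_i(x)\le0\ \ \forall i\in I\}.
$$
Allowing the value $+\infty$ away from $\hat x$, as in [3], changes nothing. All notions below are local, so the data may be composed with the projection onto a small closed ball centered at $\hat x$.

Partition $I$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the two subscripts are the signs of $H_i(\hat x)$ and $G_i(\hat x)$, in this order. Put $E:=I_{0+}\cup I_{00}$ and $I_0:=E\cup I_{0-}$. For $J\subseteq I$ and $\theta\in\{G,H\}$, let $\sigma^\theta_J:=\bigcup_{i\in J}\partial_c\theta_i(\hat x)$. The linearizations of [3] are given by
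$$
\mathcal L:=\sigma^H_{I_{0+}}\cup(-\sigma^H_{I_0})\cup\sigma^G_{I_{+0}},\qquad
\mathcal L_2:=\mathcal L\cup\sigma^G_{I_{00}},\qquad
\mathcal L_1:=\mathcal L_2\cup\sigma^H_{I_{00}},
$$
$$
\mathcal L^\triangle:=\{d\in\mathcal L^-: H_i^\circ(\hat x;d)\,G_i^\circ(\hat x;d)\le0\ \ \forall i\in I_{00}\}.
$$
From now on, $\Upsilon,\Omega,\Gamma$ denote the cones of $S$ at $\hat x$.

**Definition 3.1** ([3]) The following CQs are considered at $\hat x$.

- MPVC-LICQ: the inclusion $0\in\sum_{i\in I_0}\alpha_i\partial_cH_i(\hat x)+\sum_{i\in I_{+0}\cup I_{00}}\beta_i\partial_cG_i(\hat x)$ forces all the real coefficients $\alpha_i,\beta_i$ to vanish.
- VC-MFCQ: both of the following hold.
  - (M1) The inclusion $0\in\sum_{i\in E}\alpha_i\partial_cH_i(\hat x)$ forces all $\alpha_i$ to vanish.
  - (M2) There is a vector $w\in(\sigma^H_E)^\perp\cap(-\sigma^H_{I_{0-}})^s\cap(\sigma^G_{I_{+0}})^s$.
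- MPVC-MFCQ: (M1) holds, and (M2) holds with a vector $w$ that also lies in $(\sigma^G_{I_{00}})^s$.
- WZCQ, WKTCQ, WACQ, WGCQ: $\mathcal L^-$ is contained in $\operatorname{cl}\Upsilon$, $\Omega$, $\Gamma$, $\operatorname{cl}\operatorname{conv}\Gamma$, respectively.
- MPVC-ZCQ, MPVC-KTCQ, MPVC-ACQ, MPVC-GCQ: the same four inclusions, with $\mathcal L^\triangle$ in place of $\mathcal L^-$.
- VC-GCQ and $\widehat{\mathrm{GCQ}}$: $\operatorname{cl}\operatorname{conv}\Gamma$ contains $\mathcal L_2^-$ and $\mathcal L_1^-$, respectively.

The next lemma constructs the arcs. Its hypothesis is a form of the quasinormality condition of [6,7,8].

**Lemma 3.1** *Let $g_1,\dots,g_k:\mathbb R^n\to\mathbb R$ be locally Lipschitz and vanish at $\hat x$, and put $A(y):=\{j:g_j(y)>0\}$. Suppose that, for every $y$,*
$$
0\in\sum_{j\in A(y)}\lambda_j\partial_cg_j(\hat x),\quad\lambda_j\ge0\quad\Longrightarrow\quad\lambda_j=0\ \ \forall j\in A(y). \tag{4}
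$$
*If $g_j^\circ(\hat x;d)\le0$ for all $j$, then there are points $y_t=\hat x+td+o(t)$ such that $g_j(y_t)\le0$ for all $j$ and all small $t>0$.*

*Proof* Put $\rho:=\max\{0,g_1,\dots,g_k\}$ and $x_t:=\hat x+td$. The assumption on $d$ gives $\rho(x_t)=o(t)$. Let $y_t$ minimize the continuous coercive function
$$
y\mapsto t\rho(y)+\|y-x_t\|^2. \tag{5}
$$
Comparison with $y=x_t$ gives $\|y_t-x_t\|^2\le t\rho(x_t)$, so $y_t-x_t=o(t)$.

Suppose that $A(y_t)\neq\emptyset$ along a sequence $t\downarrow0$. Passing to a subsequence, we may assume that $A(y_t)=A$ is constant. By (4) and the convexity of the sub-differentials, $0\notin\operatorname{conv}\bigcup_{j\in A}\partial_cg_j(\hat x)$. So (2) with $V=\{0\}$, together with (1) and a scaling, gives a vector $v$ with $g_j^\circ(\hat x;v)<-1$ for all $j\in A$.

Near $y_t$ we have $\rho=\max_{j\in A}g_j$. Since $y_t\to\hat x$, the definition of $g_j^\circ$ shows that, for each small $t$ in the sequence,
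$$
\rho(y_t+\tau v)\le\rho(y_t)-\tau\qquad\text{for all small }\tau>0.
$$
The minimality of $y_t$ now yields
$$
0\le-t\tau+2\tau\langle y_t-x_t,v\rangle+\tau^2\|v\|^2.
$$
Dividing by $\tau$ and letting $\tau\downarrow0$, we get $t\le2\langle y_t-x_t,v\rangle=o(t)$, a contradiction. □

In the main theorem, the arrows carry the same labels as in [3].

**Theorem 3.1** *The following implications hold at $\hat x$, with (a), (c) and (d) subject to the conditions listed below:*
$$
\text{MPVC-LICQ}\xrightarrow{(a)}\text{MPVC-MFCQ}\xrightarrow{(b)}\text{VC-MFCQ},
$$
$$
\text{WZCQ}\xleftarrow{(d)}\text{VC-MFCQ}\xrightarrow{(c)}\text{WKTCQ},
$$
$$
\begin{array}{ccccccc}
\text{WZCQ}&\xrightarrow{(e)}&\text{WKTCQ}&\xrightarrow{(f)}&\text{WACQ}&\xrightarrow{(j)}&\text{WGCQ}\\
{\scriptstyle(h)}\downarrow&&{\scriptstyle(g)}\downarrow&&{\scriptstyle(k)}\downarrow&&{\scriptstyle(m)}\downarrow\\
\text{MPVC-ZCQ}&\xrightarrow{(i)}&\text{MPVC-KTCQ}&\xrightarrow{(l)}&\text{MPVC-ACQ}&\xrightarrow{(n)}&\text{MPVC-GCQ},
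\end{array}
$$
$$
\text{MPVC-GCQ}\xrightarrow{(p)}\text{VC-GCQ}\xrightarrow{(q)}\widehat{\mathrm{GCQ}}.
$$

- *In (a), the functions $H_i$, $i\in E$, are continuously differentiable at $\hat x$.*
- *In (c), $I_{00}=\emptyset$.*
- *In (d), $I_{00}=\emptyset$ and the functions $H_i$, $i\in I_{0+}$, are affine.*

In [3], no condition is imposed in (a), while (c) also requires the $H_i$, $i\in I_{0+}$, to be continuously differentiable at $\hat x$.

*Proof* **(e)–(n), (p), (q).** If $d\in\mathcal L_2^-$, then (1) gives $H_i^\circ(\hat x;d)\ge0\ge G_i^\circ(\hat x;d)$ for $i\in I_{00}$. Since $\mathcal L\subseteq\mathcal L_2\subseteq\mathcal L_1$, it follows that
$$
\mathcal L_1^-\subseteq\mathcal L_2^-\subseteq\mathcal L^\triangle\subseteq\mathcal L^-.
$$
Each of these twelve arrows either shrinks the left side of an inclusion along this chain or enlarges its right side along (3).

**(b).** This is contained in the definitions.

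**(a).** Condition (M1) is a special case of MPVC-LICQ. Put
$$
V:=\operatorname{span}\sigma^H_E,\qquad B:=(-\sigma^H_{I_{0-}})\cup\sigma^G_{I_{+0}\cup I_{00}}. \tag{6}
$$
Every element of $V$ has the form $\sum_{i\in E}\alpha_i\nabla H_i(\hat x)$. As the sub-differentials are convex, a point of $V\cap\operatorname{conv}B$ would contradict MPVC-LICQ. Hence (2) supplies $w$.

**(c).** Let $g_1,\dots,g_k$ be the list formed by the two groups
$$
H_i,\ -H_i\ \ (i\in I_{0+})\qquad\text{and}\qquad -H_i\ \ (i\in I_{0-}),\quad G_i\ \ (i\in I_{+0}). \tag{7}
$$
These functions vanish at $\hat x$. Since $I_{00}=\emptyset$, formula (1) gives $\mathcal L^-=\{d:g_j^\circ(\hat x;d)\le0\ \forall j\}$. Moreover, a point near $\hat x$ at which all $g_j\le0$ belongs to $S$, because the strict signs of $H_i(\hat x)$ and $G_i(\hat x)$ persist. By Lemma 3.1, it suffices to check (4).

Take a relation as in (4) and form its inner product with the vector $w$ of (M2). This shows that the coefficients of the second group in (7) vanish. The functions $H_i$ and $-H_i$ cannot both be positive at $y$, so each $i\in I_{0+}$ occurs at most once in the remaining sum. By (M1), its coefficients vanish too.

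**(d).** Keep the list (7). Let $d\in\mathcal L^-$, $\varepsilon>0$ and $u:=d+\varepsilon w$. The functions of the first group are affine, and they vanish on the line $\hat x+\mathbb Ru$. Those of the second group satisfy $g_j^\circ(\hat x;u)<0$ by (1), so they are negative at $\hat x+tu$ for small $t>0$. Thus $u\in\Upsilon$. Letting $\varepsilon\downarrow0$ gives $d\in\operatorname{cl}\Upsilon$. □

The simplification lies in (c). The arguments for (d) and for the twelve inclusion arrows are essentially those of [3].

**Remark 3.1** Suppose that MPVC-LICQ holds, with arbitrary locally Lipschitz data. By (2), MPVC-MFCQ holds if and only if the sets in (6) satisfy $V\cap\operatorname{conv}B=\emptyset$. This can fail, since an element of $V$ may combine several subgradients of one $H_i$ with opposite signs.

**Example 3.1** Take $\hat x=0\in\mathbb R^2$ and
$$
H_1=x_1+|x_2|,\qquad G_1=1,\qquad H_2=x_2,\qquad G_2=-1.
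$$
Then $I_{0+}=\{1\}$, $I_{0-}=\{2\}$, $\partial_cH_1(0)=\{1\}\times[-1,1]$ and $\partial_cH_2(0)=\{(0,1)\}$. The equation $\alpha_1(1,s)+\alpha_2(0,1)=0$ forces $\alpha_1=\alpha_2=0$, so MPVC-LICQ holds. However, $(\sigma^H_E)^\perp=\{0\}$ and $0\notin(-\sigma^H_{I_{0-}})^s$. Both MPVC-MFCQ and VC-MFCQ therefore fail, and (a) is false without an additional hypothesis.

**Example 3.2** Take $\hat x=0\in\mathbb R^3$ and
$$
H_1=x_1+|x_2|-x_3^2,\qquad G_1=1,\qquad H_2=x_3,\qquad G_2=-1.
$$
VC-MFCQ holds with $w=(0,0,1)$. So (c) gives WKTCQ, although $H_1$ is not differentiable at $0$. Every $d\in\Upsilon$ has $d_3=0$, while $w\in\mathcal L^-$. Hence WZCQ fails, and the affinity hypothesis in (d) cannot be dropped.

Despite Example 3.1, MPVC-LICQ still yields feasible arcs. The next result is a Lipschitz counterpart of the smooth implication from MPVC-MFCQ to MPVC-ACQ in [2].

**Corollary 3.1** *For locally Lipschitz data and arbitrary $I_{00}$, each of MPVC-LICQ and MPVC-MFCQ implies MPVC-KTCQ.*

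*Proof* Let $d\in\mathcal L^\triangle$ and $J:=\{i\in I_{00}:H_i^\circ(\hat x;d)>0\}$. Consider the list
$$
-H_i\ \ (i\in I_0),\qquad H_i\ \ (i\in E\setminus J),\qquad G_i\ \ (i\in I_{+0}\cup J).
$$
Each member $g$ satisfies $g(\hat x)=0$ and $g^\circ(\hat x;d)\le0$. A point near $\hat x$ at which all members are nonpositive lies in $S$.

Since $H_i$ and $-H_i$ are never both positive, MPVC-LICQ gives (4) directly. Under MPVC-MFCQ, the inner product with $w$ removes the terms of all the $G_i$ and of the $-H_i$ with $i\in I_{0-}$, and (M1) removes the rest. In both cases, Lemma 3.1 gives $d\in\Omega$. □

## 4 Stationarity Conditions

In [3], the CQs are applied to the problem
$$
\min f(x)\quad\text{s.t.}\quad x\in S, \tag{P}
$$
where $f$ is continuously differentiable. The standard polarity argument used there proves the following statement.

**Theorem 4.1** *Let $\hat x$ be a local solution of (P). Choose a row of the table, and assume that its CQ holds and that $\operatorname{cone}K$ is closed.*

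| CQ | $K$ | $P$ | $Q$ |
|---|---|---|---|
| WGCQ | $\mathcal L$ | $I_{0+}$ | $I_{+0}$ |
| VC-GCQ | $\mathcal L_2$ | $I_{0+}$ | $I_{+0}\cup I_{00}$ |
| $\widehat{\mathrm{GCQ}}$ | $\mathcal L_1$ | $E$ | $I_{+0}\cup I_{00}$ |

*Then there are $a_i,b_i,c_i\ge0$ such that*
$$
0\in\nabla f(\hat x)+\sum_{i\in P}a_i\partial_cH_i(\hat x)-\sum_{i\in I_0}b_i\partial_cH_i(\hat x)+\sum_{i\in Q}c_i\partial_cG_i(\hat x). \tag{8}
$$

*Proof* By local minimality, $\langle\nabla f(\hat x),\cdot\rangle$ is nonnegative on $\Gamma$. It is therefore nonnegative on $\operatorname{cl}\operatorname{conv}\Gamma\supseteq K^-$. The bipolar theorem, $K^{--}=\operatorname{cl}\operatorname{cone}K$, gives $-\nabla f(\hat x)\in\operatorname{cone}K$. Now $K=\sigma^H_P\cup(-\sigma^H_{I_0})\cup\sigma^G_Q$, and grouping terms by the convexity of each sub-differential gives (8). □

If the $H_i$, $i\in P$, are continuously differentiable at $\hat x$, their two terms in (8) merge into $-\lambda_i^H\partial_cH_i(\hat x)$ with $\lambda_i^H=b_i-a_i$. The three rows then give the strong, VC- and weak stationarity conditions of [3]. Theorems 4.1 and 4.2 of [3] assert the merged form for all Lipschitz data, which is not correct.

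**Example 4.1** Take $\hat x=0\in\mathbb R^2$ and
$$
f=x_1-x_2,\qquad H_1=\max\{0,x_1,x_2\}+\|x\|^2,\qquad G_1=1.
$$
Then $S=\{0\}$ and $\partial_cH_1(0)=\operatorname{conv}\{(0,0),(1,0),(0,1)\}$. In every row, $\operatorname{cone}K=\mathbb R^2$ and $K^-=\{0\}$, so the hypotheses of Theorem 4.1 hold. Yet no real $\lambda$ satisfies $\nabla f(0)=(1,-1)\in\lambda\,\partial_cH_1(0)$.

By (p), MPVC-GCQ may replace VC-GCQ in the second row. Theorem 4.3 of [3] asserts that MPVC-GCQ, with the closedness of certain cones generated by subgradients, gives strong stationarity. This fails even for linear data.

**Example 4.2** Take $\hat x=0\in\mathbb R$, $f=-x$ and $H_1=H_2=G_1=G_2=x$. Then $S=\mathcal L^\triangle=\{0\}$, so $\hat x$ is optimal and MPVC-GCQ holds. All cones generated by subgradients are finitely generated, hence closed. Strong stationarity would require $0=-1-b_1-b_2$ with $b_1,b_2\ge0$, which is impossible.

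For smooth data, MPVC-GCQ does give M-stationarity; see Harder [12] for a short proof.

## 5 Conclusions

Twelve arrows of Theorem 3.1 come from two chains of cones. Three more come from a definition, a separation, and a straight line. The last, (c), comes from the minimization (5), which is a proximal step in the sense of Moreau [13]. An equality enters that argument only through the fact that $H_i$ and $-H_i$ are never positive together, which is why its differentiability plays no role. The only hypothesis added to [3, Theorem 3.1] is the one in (a), and Example 3.1 shows that some additional hypothesis is unavoidable there.
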